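# MARS with a Constant Scale: Optimal Rates and a Sharp Preconditioning Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The MARS optimizer multiplies the variance-reducing correction of STORM by a scale $\gamma$, which in practice is a small constant. The momentum then fails to track the gradient, and the usual tracking argument gives only the $\varepsilon^{-4}$ complexity of SGD. We prove that every fixed $\gamma\in(0,1]$ nevertheless retains the optimal order $\varepsilon^{-3}$. Without preconditioning, the complexity of optimally tuned MARS is $\Theta(\Delta L\sigma\gamma^{-1/2}\varepsilon^{-3})$. The order $\varepsilon^{-3}$ also holds for the Adam, Lion and Shampoo instances. For arbitrary preconditioners with spectra in a fixed interval $[\rho,\kappa\rho]$, there is a sharp threshold. With the best constant step size and momentum, the worst-case complexity has order $\varepsilon^{-3}$ if $\gamma>\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$, and order $\varepsilon^{-4}$ otherwise.

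## 1 Introduction

Recursive gradient estimators such as SPIDER (Fang et al., 2018) and STORM (Cutkosky & Orabona, 2019) reduce the cost of finding an $\varepsilon$-stationary point from $\varepsilon^{-4}$ stochastic gradients to $\varepsilon^{-3}$, up to logarithms. This order is optimal under mean-squared smoothness (Arjevani et al., 2023). Yuan et al. (2025) brought the idea to language model training with MARS, which scales the STORM correction by $\gamma_t$ and applies a preconditioner $H_t$.

Their theory and their experiments use different scales. The theory allows any preconditioner $H_t\succ\rho I$, but chooses $\gamma_t$ by a formula involving unknown expectations. For a prescribed $\gamma_t\neq1$, their bound contains a remainder of uncontrolled sign. The experiments use $\gamma_t\equiv0.025$, which discards $97.5\%$ of the correction. We therefore ask:

*Does a fixed fraction of the correction still give the variance-reduced rate, and for which preconditioners?*

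Our contributions are as follows.

- **Every fixed scale keeps the optimal order.** We prove an $\varepsilon^{-3}$ bound for every $\gamma\in(0,1]$ and every preconditioner whose inverse grows slowly. This covers the Adam instance of MARS. A second argument covers the Lion and Shampoo instances. We assume only bounded variance and smoothness.
- **The cost of the scale is $\gamma^{-1/2}$.** Without preconditioning, our upper and lower bounds agree up to a universal constant.
- **Arbitrary preconditioners have a sharp threshold.** If only $\rho I\preceq H_t\preceq\kappa\rho I$ is known, the $\varepsilon^{-3}$ order holds exactly when $\gamma>\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$. At or below this value, no constant tuning improves on the order of SGD. For $\gamma=0.025$, the critical ratio is $\kappa\approx1.89$.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\langle u,v\rangle_Q=u^\top Qv$ and $\|u\|_Q^2=\langle u,u\rangle_Q$. We set $g_t=\nabla F(x_t)$ and $d_t=g_{t+1}-g_t$. The symbol $\mathbb E_t$ denotes expectation given all randomness through step $t$, and *adapted* means determined by that randomness.

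## 2 Preliminaries

We minimize $F(x)=\mathbb E f(x,\xi)$ from a point $x_1$ with $F(x_1)-F_*\le\Delta$, where $F_*=\inf F$. The constants $\Delta,L,\sigma$ are positive. We use the two assumptions on $f$ made by Yuan et al. (2025).

**Assumption 2.1 (Bounded Variance).** For all $x$, $\mathbb E\nabla f(x,\xi)=\nabla F(x)$ and $\mathbb E\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma^2$.

**Assumption 2.2 ($L$-Smoothness).** Every $\nabla f(\cdot,\xi)$ is $L$-Lipschitz.

Our convergence bounds need only the weaker condition $\mathbb E\|\nabla f(x,\xi)-\nabla f(y,\xi)\|^2\le L^2\|x-y\|^2$. Our hard instances satisfy Assumption 2.2 itself.

Fix $\gamma\in(0,1]$, and write $\alpha_t=1-\beta_t\in(0,1]$ and $P_t=H_t^{-1}$.

**Algorithm 1 (MARS with a constant scale).** Let $m_1$ be $\theta\in[0,1]$ times the average of $B$ independent stochastic gradients at $x_1$. For $t\ge1$, with a fresh sample $\xi_{t+1}$, set

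$$
\begin{aligned}
x_{t+1}&=x_t-\eta_tP_tm_t,\\
c_{t+1}&=\nabla f(x_{t+1},\xi_{t+1})+\gamma\frac{\beta_t}{\alpha_t}\big(\nabla f(x_{t+1},\xi_{t+1})-\nabla f(x_t,\xi_{t+1})\big),\\
m_{t+1}&=\beta_tm_t+\alpha_tc_{t+1}.
\end{aligned}
$$

The case $\gamma=1$ is STORM. The zero initialization of Yuan et al. corresponds to $B=1$ and $\theta=1-\beta$. We study the exact, two-gradient method without weight decay. As in their proofs, clipping and bias correction are omitted.

Dropping the time index on $\alpha$ and $\beta$, we have

$$m_{t+1}=\beta m_t+\alpha g_{t+1}+\gamma\beta d_t+n_{t+1},\tag{1}$$

where $\mathbb E_tn_{t+1}=0$ and

$$\mathbb E_t\|n_{t+1}\|^2\le2\alpha^2\sigma^2+2\gamma^2L^2\|x_{t+1}-x_t\|^2.\tag{2}$$

The standard analysis controls $e_t=m_t-g_t$, which satisfies

$$e_{t+1}=\beta e_t-\beta(1-\gamma)d_t+n_{t+1}.\tag{3}$$

For $\gamma<1$, the middle term accumulates over $1/\alpha$ steps. Keeping it small requires $\eta=O(\alpha/L)$, and this restriction leads to $\varepsilon^{-4}$.

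## 3 Method

### 3.1 A Potential for Scaled Momentum

We replace $e_t$ by $w_t=m_t-\gamma g_t$. By (1),

$$w_{t+1}=\beta w_t+\alpha(1-\gamma)g_{t+1}+n_{t+1}.\tag{4}$$

The drift in (4) is not small. However, it combines with the descent of $F$ through the following identity, which holds in any inner product:

$$(1+\gamma)\langle g,m\rangle+\langle m-\gamma g,\,m-g\rangle=\|m\|^2+\gamma\|g\|^2.\tag{5}$$

For a metric $Q_t$ close to $P_t$, we therefore use the potential

$$\Phi_t=(1+\gamma)(F(x_t)-F_*)+\frac{\eta_t}{2\alpha_t}\|w_t\|_{Q_t}^2.\tag{6}$$

Its decrease does not require $m_t$ to be close to $g_t$.

**Why a threshold appears.** Let

$$k_\gamma=\frac{2\sqrt\gamma}{1+\gamma}.$$

The following picture motivates the results but is not used in the proofs. When the gradient rotates, the momentum lags behind it by an angle of up to $\arccos k_\gamma$. A preconditioner with spectrum in $[1-k,1+k]$ can turn the momentum by a further $\arcsin k$. The two angles reach a right angle, at which descent stops, exactly when $k\ge k_\gamma$.

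### 3.2 Instantiations

**MARS-AdamW** uses $H_t=\operatorname{diag}(\sqrt{v_t}+\epsilon)$, with $v_1=0$ and $v_{t+1}=\beta_2v_t+(1-\beta_2)c_{t+1}^2$. Here $\epsilon>0$ is the stability constant.

**MARS-Lion and MARS-Shampoo** replace the first line of Algorithm 1 by

$$x_{t+1}=x_t-\eta o_t,\qquad o_t\in\arg\max_{o\in\mathcal K}\langle m_t,o\rangle,\tag{7}$$

where $\mathcal K$ is the unit ball of a norm. Let $N$ be the dual norm and $R=\max_{o\in\mathcal K}\|o\|$. For Lion on $\mathbb R^d$, $N$ is the $\ell_1$ norm and $R=\sqrt d$. For Shampoo on $d_1\times d_2$ matrices, $N$ is the nuclear norm and $R=\sqrt{\min(d_1,d_2)}$.

## 4 Theoretical Analysis

### 4.1 Convergence for Every Fixed Scale

We allow the preconditioner to combine a slowly growing part with an arbitrary bounded fluctuation.

**Assumption 4.1 (Preconditioner).** The symmetric matrices $P_t$ are adapted. There are adapted matrices $0\prec Q_t\preceq\rho^{-1}I$ and constants $k,r\ge0$ such that

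$$(1-k)Q_t\preceq P_t\preceq(1+k)Q_t,\qquad \frac{\eta_{t+1}}{\alpha_{t+1}}Q_{t+1}\preceq\Big(1+\frac{2r\alpha_t}{1+\gamma}\Big)\frac{\eta_t}{\alpha_t}Q_t,$$

and $\mu:=1-r-k/k_\gamma>0$.

**Theorem 4.2.** Suppose Assumptions 2.1, 2.2 and 4.1 hold.

(i) Take $\theta=\gamma$ and the constant parameters

$$\alpha=\mu^{-1/3}\Big(\frac{\gamma(1+\gamma)\Delta L}{\sigma^2T}\Big)^{2/3},\qquad\eta=\frac{\rho\sqrt{\mu\alpha}}{8\gamma L},\qquad B=\Big\lceil\frac{\gamma^2}{\alpha^2T}\Big\rceil.$$

If $T$ is large enough that $\alpha\le\mu\gamma^2/100$, then

$$\frac1T\sum_{t=1}^T\mathbb E\|g_t\|_{Q_t}^2\le\frac{34}\rho\Big(\frac{\Delta L\sigma}{\mu^2\sqrt\gamma\,T}\Big)^{2/3}.$$

(ii) Take $\eta_t=(t+t_0)^{-1/3}$ and $\alpha_t=C\eta_t^2$, where $C\ge64\gamma^2L^2/(\mu\rho^2)$ and $\alpha_1\le\mu\gamma^2/100$. Then, for any $\theta$ and $B$, the same average is $O(T^{-2/3}\log T)$.

Part (ii) uses the form of schedule analyzed by Yuan et al. and permits their initialization. Under that schedule, $\eta_t/\alpha_t$ grows by a factor $1+o(\alpha_t)$ per step, which a slight increase of $r$ absorbs when $t_0$ is large.

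**Corollary 4.3 (MARS-AdamW).** Suppose Assumptions 2.1 and 2.2 hold. Choose the parameters and $T$ as in Theorem 4.2(i), with $\rho=\epsilon$ and $\mu=1/2$. If $0<(1+\gamma)(1-\beta_2)\le\alpha$, then for a universal constant $C$,

$$\frac1T\sum_{t=1}^T\mathbb E\|g_t\|\le C\Big(1+\frac{\sigma+\sqrt{\Delta L}}\epsilon\Big)^{1/2}\Big(\frac{\Delta L\sigma}{\sqrt\gamma\,T}\Big)^{1/3}.$$

This bound is dimension-free and does not assume bounded gradients.

**Theorem 4.4 (MARS-Lion and MARS-Shampoo).** Suppose Assumptions 2.1 and 2.2 hold and $T\ge1+\Delta L/\sigma^2$. Set

$$a=\Big(\frac{\Delta L+\sigma^2}{\sigma^2T}\Big)^{2/3},\qquad\alpha=\gamma a,\qquad\eta=\frac{\sigma a}{LR},\qquad B=1,\qquad\theta\in[0,\gamma].$$

Then the update (7) satisfies

$$\frac1T\sum_{t=1}^T\mathbb E N(g_t)\le\frac{11R}\gamma\Big(\frac{(\Delta L+\sigma^2)\sigma}T\Big)^{1/3}.$$

With this tuning, $\|c_t-\nabla f(x_t,\xi_t)\|\le\gamma L\eta R/\alpha=\sigma$. Hence, if stochastic gradients are bounded by $G$, clipping $c_t$ at any level of at least $G+\sigma$ has no effect. We do not claim that the factor $1/\gamma$ in this theorem is sharp.

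### 4.2 The Threshold

Fix $\kappa\ge1$. For constant parameters $(\eta,\alpha,\theta,B)$, define

$$\mathcal E_T=\sup\frac1T\sum_{t=1}^T\mathbb E\|g_t\|^2.$$

The supremum is over all problems satisfying Assumptions 2.1 and 2.2 with gap at most $\Delta$, and all adapted $H_t$ with $\rho I\preceq H_t\preceq\kappa\rho I$. Let $\mathcal R_T$ be the infimum of $\mathcal E_T$ over the four parameters.

By rescaling $\eta$, we may assume $\|P_t-I\|\le k:=\frac{\kappa-1}{\kappa+1}$. Set

$$\gamma_\kappa=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2.$$

Since $k_\gamma$ increases on $[0,1]$ and equals $k$ at $\gamma_\kappa$, we have $\gamma>\gamma_\kappa$ if and only if $k<k_\gamma$.

**Theorem 4.5.** Fix $\Delta,L,\sigma,\kappa$ and $\gamma\in(0,1]$.

(i) If $\gamma>\gamma_\kappa$, then with $\mu=1-k/k_\gamma$ and a universal constant $c>0$,

$$c\Big(\frac{\Delta L\sigma}{\sqrt\gamma}\Big)^{2/3}\le\liminf_{T\to\infty}T^{2/3}\mathcal R_T\le\limsup_{T\to\infty}T^{2/3}\mathcal R_T\le34\Big(\frac{\Delta L\sigma}{\mu^2\sqrt\gamma}\Big)^{2/3}.$$

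(ii) If $\gamma\le\gamma_\kappa$, then $\mathcal R_T=\Theta(T^{-1/2})$.

Solving $\mathcal R_T=\varepsilon^2$ gives the complexities stated in the abstract. The case without preconditioning is $\kappa=1$, where $\mu=1$. The lower bounds allow an arbitrarily large initial batch, while the upper bounds use $B=O(T^{1/3})$.

## 5 Conclusion

A constant scale changes the worst-case behavior of MARS in two ways. It multiplies the complexity by order $\gamma^{-1/2}$, and it limits how much the preconditioner may fluctuate. The three standard instances keep the optimal order at every fixed scale, while the general preconditioned method does so only above $\gamma_\kappa$.

Our lower bounds concern constant parameters and the average squared gradient norm. Extending them to arbitrary schedules remains open. Our results do not cover the one-gradient variant MARS-approx.

# Appendix

## A Related Work

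**Scaled Variance Reduction.** SuperAdam (Huang et al., 2021) combines the full STORM correction with adaptive preconditioners. Liu et al. (2025) extend the analysis of Yuan et al. (2025) to Muon updates, with an analogous remainder term. The closest work on a fixed scale is that of Shulgin et al. (2026), who introduce a $\gamma$-similarity condition and identify regimes in which scaling helps. Theorem 4.5 is a worst-case statement and is compatible with gains in such regimes. Chayti & Jaggi (2026) prove $T^{-1/3}$ rates for randomly evaluated, unbiased corrections, and also analyze their combination with a constant scale. To our knowledge, no earlier result gives the order $\varepsilon^{-3}$ for every fixed $\gamma\in(0,1)$ under Assumptions 2.1 and 2.2 alone, or identifies a threshold in $\kappa$.

**Energy Methods for Momentum.** Without noise, (4) is quasi-hyperbolic momentum (Ma & Yarats, 2019). Energies that mix velocity and gradient are classical for Hessian-damped dynamics (Alvarez et al., 2002). Chen et al. (2024) analyze Lion using a convex function of its momentum state. We adapt these ideas to the noise bound (2). Conditions requiring Adam's second moment to forget slowly relative to its first appear in Barakat & Bianchi (2021). The angle picture in Section 3.1 comes from the circle criterion (Zames, 1966); see Lessard et al. (2016) for related control methods in optimization.

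## B Proof of Theorems

We first state three lemmas, which are proved in Appendix C. Write $D_t=\|m_t\|_{Q_t}^2+\gamma\|g_t\|_{Q_t}^2$.

**Lemma B.1.** Suppose Assumptions 2.1, 2.2 and 4.1 hold and

$$\frac{64\gamma^2L^2\eta_t^2}{\mu\rho^2}\le\alpha_t\le\frac{\mu\gamma^2}{100}.$$

Then $\|x_{t+1}-x_t\|^2\le4\eta_t^2D_t/\rho$, and

$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\frac{\mu\eta_t}2D_t+\frac{2\eta_t\alpha_t\sigma^2}\rho.$$

In the next two lemmas, $L=\sigma=1$, the numbers $\gamma$ and $\Delta$ are fixed, and the parameters $(\eta,\alpha,\theta,B)$ depend on $T$.

**Lemma B.2.** Suppose $\mathcal E_T=o(T^{-1/2})$ along a sequence $T\to\infty$. Then, along a subsequence,

$$\theta\to\gamma,\qquad\eta\to0,\qquad\alpha/\eta\to0,\qquad\alpha T\to\infty,$$

and for a universal constant $c_1>0$,

$$\mathcal E_T\ge c_1\max\Big\{\frac\Delta{\gamma\eta T},\ \frac\alpha\gamma,\ \frac{\gamma\eta\Delta}{\alpha T}\Big\}.\tag{8}$$

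**Lemma B.3.** Suppose $\gamma<1$, $k\ge k_\gamma$, and the four limits in Lemma B.2 hold. Then $\mathcal E_T\ge c'\alpha/\eta$ for large $T$, where $c'>0$ depends only on $\gamma$ and $\Delta$.

### B.1 Proof of Theorem 4.2

For (i), the parameters satisfy the conditions of Lemma B.1, and

$$\frac{T\eta\alpha\sigma^2}\rho=\frac{(1+\gamma)\Delta}8.$$

Also $\mathbb E\|w_1\|^2\le\gamma^2\sigma^2/B\le\alpha^2T\sigma^2$, so $\mathbb E\Phi_1\le\frac{17}{16}(1+\gamma)\Delta$. Summing Lemma B.1 gives, for $t\le T+1$,

$$\mathbb E\Phi_t+\frac{\mu\eta}2\sum_{j<t}\mathbb ED_j\le\frac{21}{16}(1+\gamma)\Delta.$$

Consequently,

$$\mathbb EF(x_t)-F_*\le\frac{21}{16}\Delta,\qquad\frac1T\sum_{t=1}^T\mathbb ED_t\le\frac{21\alpha\sigma^2}{\mu\rho}.\tag{9}$$

The claim follows from $D_t\ge\gamma\|g_t\|_{Q_t}^2$ and $21\cdot2^{2/3}<34$.

For (ii), Lemma B.1 applies at every step, and $\sum_{t\le T}\eta_t\alpha_t=O(\log T)$. Thus $\eta_T\sum_{t\le T}\mathbb ED_t=O(\log T)$. ∎

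### B.2 Proof of Corollary 4.3

We have $H_{t+1}\succeq\sqrt{\beta_2}H_t$. Since $1-\beta_2\le1/2$,

$$\beta_2^{-1/2}\le2-\beta_2\le1+\frac\alpha{1+\gamma}.$$

So Assumption 4.1 holds with $Q_t=P_t$, $k=0$ and $r=1/2$.

Using $\|\nabla F\|^2\le2L(F-F_*)$, Lemma B.1 and (9), we obtain

$$
\begin{aligned}
\mathbb E\|c_{t+1}\|^2&\le2\sigma^2+2\mathbb E\|g_{t+1}\|^2+\frac{2\gamma^2L^2}{\alpha^2}\mathbb E\|x_{t+1}-x_t\|^2\\
&\le2\sigma^2+6L\Delta+\frac{\mu\rho}{8\alpha}\mathbb ED_t.
\end{aligned}
$$

By (9), the average of these bounds over $t\le T$ is at most $5\sigma^2+6L\Delta$.

Now $\|H_t\|\le\epsilon+\|v_t\|_1^{1/2}$ and $\sum_{t\le T}\|v_t\|_1\le\sum_{t=2}^T\|c_t\|^2$. Jensen's inequality gives

$$\frac1T\sum_{t=1}^T\mathbb E\|H_t\|\le\epsilon+\sqrt{5\sigma^2+6L\Delta}.$$

Apply Cauchy–Schwarz to $\|g_t\|\le\|H_t\|^{1/2}\|g_t\|_{Q_t}$ and use Theorem 4.2(i). ∎

### B.3 Proof of Theorem 4.4

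Let $M$ and $W$ be the averages of $\mathbb EN(m_t)$ and $\mathbb EN(w_t)$ over $t\le T$. We bound each in terms of the other.

Since $\gamma\langle g_t,o_t\rangle=N(m_t)-\langle w_t,o_t\rangle\ge N(m_t)-N(w_t)$, smoothness gives

$$M\le W+\gamma b_1,\qquad b_1=\frac\Delta{\eta T}+\frac{L\eta R^2}2=R\Big(\frac{\Delta L}{\sigma aT}+\frac{\sigma a}2\Big).\tag{10}$$

For the other direction, use the smoothed norm of Nesterov (2005),

$$N_\nu(w)=\max_{o\in\mathcal K}\Big\{\langle w,o\rangle-\frac\nu2\|o\|^2\Big\}.$$

It is convex and $\nu^{-1}$-smooth, and $0\le N_\nu\le N\le N_\nu+\nu R^2/2$. Substituting $g_t=(m_t-w_t)/\gamma$ into (4) gives

$$w_{t+1}=(1-a)w_t+a(1-\gamma)(m_t+\gamma d_t)+n_{t+1}.$$

Here $a\le1$ and $N(d_t)\le L\eta R^2=R\sigma a$. By (2), $\mathbb E_t\|n_{t+1}\|^2\le4\gamma^2a^2\sigma^2$. We apply smoothness to the noise and convexity to the rest:

$$\mathbb E_tN_\nu(w_{t+1})\le(1-a)N_\nu(w_t)+a(1-\gamma)N(m_t)+\gamma R\sigma a^2+\frac{2\gamma^2a^2\sigma^2}\nu.$$

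Initially, $\mathbb EN(w_1)\le\gamma R(\sigma+\sqrt{2L\Delta})$. Sum over $t$, divide by $aT$, and take $\nu=2\gamma\sigma\sqrt a/R$. This gives

$$W\le(1-\gamma)M+\gamma b_2,\qquad b_2=R\Big(\frac{\sigma+\sqrt{2L\Delta}}{aT}+\sigma a+2\sigma\sqrt a\Big).\tag{11}$$

Together, (10) and (11) imply $M\le b_1+b_2$, and then $W\le b_1+b_2$. The choice of $a$ and the inequality $\sigma\sqrt{2L\Delta}\le(\sigma^2+L\Delta)/\sqrt2$ give

$$b_1+b_2\le\Big(1+\frac1{\sqrt2}+\frac72\Big)R\sigma\sqrt a.$$

The theorem follows from $\gamma N(g_t)\le N(m_t)+N(w_t)$. ∎

### B.4 Proof of Theorem 4.5

**Upper bounds.** For (i), apply Theorem 4.2(i) with $Q_t=I$, $\rho=1$ and $r=0$.

For (ii), we use the standard tracking argument. Equations (2) and (3), with $\|P_t\|\le2$, give

$$\mathbb E_t\|e_{t+1}\|^2\le\beta\|e_t\|^2+\frac{12L^2\eta^2}\alpha\|m_t\|^2+2\alpha^2\sigma^2.$$

Smoothness and the identity $2\langle g_t,m_t\rangle_{P_t}=\|g_t\|_{P_t}^2+\|m_t\|_{P_t}^2-\|e_t\|_{P_t}^2$ give

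$$F(x_{t+1})\le F(x_t)-\frac{\eta(1-k)}2(\|g_t\|^2+\|m_t\|^2)+\eta\|e_t\|^2+2L\eta^2\|m_t\|^2.$$

Add $\eta/\alpha$ times the first inequality to the second. For $\eta=(1-k)\alpha/(8L)$, the coefficient of $\|m_t\|^2$ is nonpositive. Summing, with $\alpha=T^{-1/2}$ and $\theta=B=1$, yields

$$\frac{1-k}2\mathcal E_T\le\Big(\frac{8\Delta L}{1-k}+3\sigma^2\Big)T^{-1/2}.$$

**Lower bounds.** Replacing $f(x,\xi)$ by $L\sigma^{-2}f(\sigma x/L,\xi)$ reduces to $L=\sigma=1$. The gap becomes $\Delta L/\sigma^2$, and squared gradients are divided by $\sigma^2$.

For (i), take nearly optimal parameters along a sequence attaining the lower limit, which is finite by the upper bound. Lemma B.2 applies. Multiplying the three bounds in (8) gives

$$\mathcal E_T^3\ge\frac{c_1^3\Delta^2}{\gamma T^2}.$$

For (ii), suppose $\liminf\sqrt T\,\mathcal R_T=0$. Then Lemma B.2 applies along a sequence of nearly optimal parameters. Since $\gamma\le\gamma_\kappa<1$, Lemma B.3 applies too. Multiplying its bound by the third bound in (8) gives $\mathcal E_T^2\ge c'c_1\gamma\Delta/T$, a contradiction. ∎

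## C Proof of Auxiliary Lemmas

### C.1 Proof of Lemma B.1

We drop the index $t$, write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the $Q_t$-norm and inner product, and set $\ell=L\eta/\rho$. The hypotheses imply

$$\ell\le\frac\mu{80},\qquad\frac\alpha\gamma\le\frac\mu{64},\qquad\frac{\gamma^2\ell^2}\alpha\le\frac\mu{64}.\tag{12}$$

By Cauchy–Schwarz and the AM–GM inequality,

$$|w|^2\le(1+\gamma)D,\qquad|g-m|^2\le\frac{2D}\gamma,\qquad|g||m|\le\frac D{2\sqrt\gamma}.$$

Write $P=Q^{1/2}(I+E)Q^{1/2}$, where $\|E\|\le k<1$. Then $\|x_{t+1}-x_t\|^2\le4\eta^2D/\rho$, and so $|d_t|\le2\ell\sqrt D$. Also $g^\top Pm\ge\langle g,m\rangle-k|g||m|$. Smoothness therefore gives

$$(1+\gamma)\big(F(x_{t+1})-F(x_t)\big)\le\eta\Big[-(1+\gamma)\langle g,m\rangle+\frac k{k_\gamma}D+4\ell D\Big].\tag{13}$$

Equation (4) can be written as $w_{t+1}=w+\alpha\big(g-m+(1-\gamma)d_t\big)+n_{t+1}$. Expanding the square and using (2), we get

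$$X:=\frac{\mathbb E_t|w_{t+1}|^2-|w|^2}{2\alpha}\le\langle w,g-m\rangle+Y,$$

where

$$Y=\Big(3\ell+\frac{2\alpha}\gamma+4\alpha\ell^2+\frac{4\gamma^2\ell^2}\alpha\Big)D+\frac{\alpha\sigma^2}\rho.$$

Let $S_t$ be the second term of (6). The growth condition in Assumption 4.1 holds pathwise, so it can be applied before taking expectations:

$$
\begin{aligned}
\mathbb E_tS_{t+1}-S_t&\le\eta\Big[\frac r{1+\gamma}|w|^2+\Big(1+\frac{2r\alpha}{1+\gamma}\Big)X\Big]\\
&\le\eta\Big[rD+\langle w,g-m\rangle+\frac{4\alpha}\gamma D+2Y\Big].
\end{aligned}\tag{14}
$$

The second line uses $|w||g-m|\le2D/\gamma$ and $2\alpha\le1$.

Add (13) and (14). By (5), the two inner products sum to $-D$. Hence

$$\mathbb E_t\Phi_{t+1}-\Phi_t\le\eta\Big[-\mu+10\ell+\frac{8\alpha}\gamma+8\alpha\ell^2+\frac{8\gamma^2\ell^2}\alpha\Big]D+\frac{2\eta\alpha\sigma^2}\rho.$$

By (12), each of the four positive terms in the bracket is at most $\mu/8$. ∎

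### C.2 Proof of Lemma B.2

All instances in this proof are one-dimensional, with $P_t=1$. We pass to subsequences as needed. Constants in $O(\cdot)$ may depend on $\gamma$ and $\Delta$.

**A noisy quadratic.** For $0<\lambda\le1/2$, let

$$f(x;\omega,\phi)=\frac\lambda2x^2+\frac12\cos(\omega x+\phi),$$

where $\omega$ and $\phi$ are independent and uniform on $[0,1]$ and $[0,2\pi]$. Both assumptions hold, and $F(x)=\lambda x^2/2$. Start where $g_1=\sqrt{2\lambda\Delta}$. With $p=\eta\lambda$ and $b=\beta(1-\gamma p)$, equation (1) becomes

$$g_{t+1}=g_t-pm_t,\qquad m_{t+1}=bm_t+\alpha g_{t+1}+n_{t+1}.\tag{15}$$

Its characteristic polynomial is $z^2-(1+b-\alpha p)z+b$.

Set $n_1=m_1-\theta g_1$, $V_t=\mathbb En_t^2$ and $u_t=\eta m_t$. Averaging over $\phi$ gives

$$\mathbb E_tn_{t+1}^2=\mathbb E_\omega\frac{\omega^2}8\Big[\alpha^2+2\gamma\beta(\alpha+\gamma\beta)(1-\cos\omega u_t)\Big].$$

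The continuous function $u\mapsto\mathbb E_\omega\,\omega^2(1-\cos\omega u)$ is positive for $u\ne0$. It behaves like $u^2/10$ at zero and tends to $1/3$ at infinity. Hence, for a universal $c_0>0$,

$$V_{t+1}\ge c_0\big(\alpha^2+\gamma^2\beta^2\,\mathbb E\min(u_t^2,1)\big).\tag{16}$$

Let $(K_j,M_j)$ be the noise-free solution of (15) with $(K_0,M_0)=(0,1)$. Then

$$g_t-\mathbb Eg_t=\sum_{s\le t}K_{t-s}n_s,\qquad m_t-\mathbb Em_t=\sum_{s\le t}M_{t-s}n_s.$$

The $n_s$ are martingale differences and therefore orthogonal. It follows that

$$\mathcal E_T\ge\frac1T\Big(\sum_{s\le T/2}V_s\Big)\Big(\sum_{j\le T/2}K_j^2\Big).\tag{17}$$

By (16), the first sum is at least $c_0\alpha^2T/3$ for large $T$.

**Step 1: $\eta\sqrt T\to\infty$.** Take a noise-free function with $F'=a>0$ on $[x_1-\eta Ta,\infty)$. Further left, let $F'$ fall to zero with unit slope and remain zero. By induction, $g_t=a$ and $0\le m_t\le a$ for $t\le T$. The gap is $\eta Ta^2+a^2/2$, so we may take $a^2=\Delta/(1+\eta T)$. Thus $\mathcal E_T\ge\Delta/(1+\eta T)$, which proves the claim.

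**Step 2: $\alpha\sqrt T\to0$.** Suppose instead that $\alpha\ge\delta T^{-1/2}$ along a subsequence, for a fixed $\delta>0$. Use the noisy quadratic with $p=\delta T^{-1/2}/4\le\alpha/4$. Step 1 ensures $\lambda\le1/2$ for large $T$.

Write the characteristic roots as $z_i=1-y_i$. Then

$$y_1y_2=\alpha p,\qquad y_1+y_2=\alpha+(\beta\gamma+\alpha)p\in[\alpha,2\alpha].$$

Since $\alpha^2\ge4\alpha p$, the $y_i$ are real and positive. Since $z_1z_2=b\ge0$ and $z_1+z_2>0$, both roots lie in $[0,1)$. Therefore

$$-\alpha K_j=y_1y_2\sum_{i=0}^{j-1}z_1^iz_2^{j-1-i},\qquad j\ge1,$$

is a probability distribution, with mean $1/y_1+1/y_2-1\le2/p$. At least half of its mass lies on $j\le4/p$. By Cauchy–Schwarz, $\alpha^2\sum_{j\le4/p}K_j^2\ge p/16$. Now (17) gives $\mathcal E_T\ge c_0p/48$, contradicting $\mathcal E_T=o(T^{-1/2})$.

Steps 1 and 2 also show that $\alpha/\eta\to0$.

**Step 3: $\theta\to\gamma$ and $\eta<4/\gamma$.** Take the noise-free function $x^2/2$, with $g_1=\sqrt{2\Delta}$. Let $J_0=\lfloor\min(T,1/\alpha)/2\rfloor$. Step 2 gives $J_0/\sqrt T\to\infty$, so

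$$\sum_{t\le T}g_t^2\le T\mathcal E_T=o(J_0).$$

We can thus choose $J\in[J_0/2,J_0]$ with $g_{J+1}=o(1)$. Also $\sum_{t\le J}|g_t|=o(J)$.

By (4), $w_t=\beta^{t-1}w_1+o(1)$ uniformly for $t\le J$, and $\beta^{t-1}\ge1/2$ in this range. Summing $g_{t+1}=g_t-\eta(\gamma g_t+w_t)$ and using $\eta J\to\infty$ gives

$$\frac1J\sum_{t\le J}w_t=\frac{g_1-g_{J+1}}{\eta J}-\frac\gamma J\sum_{t\le J}g_t=o(1).$$

Hence $w_1=(\theta-\gamma)g_1\to0$.

Now suppose $\eta\ge4/\gamma$ and $\theta\ge\gamma/2$. On the same function, $\tilde g_t=(-1)^{t-1}g_t$ satisfies $\tilde g_2=(\eta\theta-1)\tilde g_1\ge\tilde g_1>0$ and

$$\tilde g_{t+1}=(\alpha\eta-b-1)\tilde g_t-b\tilde g_{t-1}.$$

Here $-b\ge3\beta$ and $\alpha\eta\ge4\alpha$. So $\tilde g_t$ is nondecreasing, and $\mathcal E_T\ge2\Delta$. This is impossible for large $T$.

**Step 4: the remaining limits and the two noise bounds.** Set $h=\max(\alpha,1/T)$, and assume $\alpha/h\to q\in[0,1]$. Use the noisy quadratic with $p=h/\gamma$. This is admissible because $h/\eta\to0$.

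In the time variable $\tau=ht$, the noise-free recursion (15) is a consistent one-step scheme for

$$g'=-m/\gamma,\qquad m'=qg-(1+q)m.\tag{18}$$

Its solutions converge uniformly on bounded intervals to those of (18).

Fix $\tau_1>0$ such that $J=\lfloor\tau_1/h\rfloor$ satisfies $J+1\le T/2$ for large $T$. The value $\tau_1=1/4$ always qualifies. Let $I_1=\int_0^{\tau_1}g^2$ for the solution starting at $(g,m)=(0,1)$. Let $I_2=\int_0^{\tau_1}m^2$ for the solution starting at $(1,\gamma)$. Both are positive. Since $\theta\to\gamma$ and $\eta^2g_1^2=2\eta h\Delta/\gamma$, we have

$$\sum_{j\le J}K_j^2=\frac{I_1+o(1)}h,\qquad\sum_{t\le J}(\mathbb Eu_t)^2=\frac{2\eta\Delta}\gamma(I_2+o(1)),\qquad\max_{t\le J}(\mathbb Eu_t)^2=o(1).$$

Put $V=\sum_{s\le J+1}V_s$. The $M_j$ with $j\le J$ are uniformly bounded, so $\operatorname{Var}(u_t)\le C\eta^2V$ for $t\le J$, with $C$ independent of $T$.

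For any random variable $u$, applying Cauchy–Schwarz to $|u|=\min(|u|,1)\max(|u|,1)$ gives

$$(\mathbb Eu)^2\le\mathbb E\min(u^2,1)\,(1+\mathbb Eu^2).$$

Combining this with (16), we obtain

$$V\ge\frac{2c_0\gamma\eta\Delta\,(I_2+o(1))}{1+o(1)+C\eta^2V}.$$

Distinguish whether $C\eta^2V\ge1$, and then apply (17). For large $T$,

$$\mathcal E_T\ge\frac{I_1}{2hT}\min\Big\{\frac1{C\eta^2},\ \frac{c_0\gamma\eta\Delta I_2}2\Big\}.\tag{19}$$

Take $\tau_1=1/4$. Since $\eta<4/\gamma$, (19) implies $\eta=O(hT\mathcal E_T)$. If $hT$ were bounded along a subsequence, this would contradict Step 1. Thus $\alpha T\to\infty$ and eventually $h=\alpha$. By Step 2, $\eta=O(\alpha T\mathcal E_T)\to0$.

We now have $q=1$, and $\tau_1$ may be any fixed number. Solutions of (18) decay exponentially and satisfy

$$(\gamma g^2+m^2)'=-4m^2,\qquad(gm-\gamma g^2)'=g^2-m^2/\gamma.$$

Integrating these identities shows that $I_1\to1/(4\gamma)$ and $I_2\to\gamma(1+\gamma)/4$ as $\tau_1\to\infty$. Fix $\tau_1$ with $I_1\ge1/(5\gamma)$ and $I_2\ge\gamma/5$. Because $\eta\to0$, the second term in (19) is eventually the smaller one. Then (19) and (17) give, respectively,

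$$\mathcal E_T\ge\frac{c_0\gamma\eta\Delta}{100\,\alpha T},\qquad\mathcal E_T\ge\frac{c_0\alpha}{30\gamma}.$$

**Step 5: an oscillating slope.** It remains to prove the first bound in (8). We prescribe a gradient sequence and then construct a noise-free function that produces it. Set

$$a^2=\frac\Delta{2\eta T},\qquad A=\frac a{2\sqrt\gamma},\qquad\omega=\frac{\eta\sqrt\gamma}2,\qquad t_1=\lceil T/2\rceil.$$

Let $g_t=a+As_t$, where $s_t=0$ for $t\le t_1$ and $s_t=\sin(\omega(t-t_1))$ afterwards. Define $m_t$ by the noise-free recursion (1), with $m_1=\theta a$.

For $t\le t_1$, we have $m_t=a\big(1-(1-\theta)\beta^{t-1}\big)\in(0,a]$. All partial sums of $s_t$ are $O(1/\omega)$. Abel summation therefore gives

$$\alpha\sum_{j\le t}\beta^{t-j}s_j=O(\alpha/\omega)=o(1).$$

Together with $\alpha T\to\infty$ and (4), this shows that, uniformly for $t\ge t_1$,

$$m_t=a+\gamma As_t+o(a)\ge a/3.$$

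The points $x_{t+1}=x_t-\eta m_t$ thus decrease strictly. Moreover, $g_{t+1}=g_t$ for $t<t_1$, and $|g_{t+1}-g_t|\le A\omega=\eta a/4\le\eta m_t$ for $t\ge t_1$.

Define $F'$ by linear interpolation of the values $F'(x_t)=g_t$ for $t\le T$. Set $F'=a$ to the right of $x_1$. To the left of $x_T$, let $F'$ move to zero with slope of modulus one and remain zero. Then $F$ is $1$-smooth, and Algorithm 1 produces exactly the prescribed sequence.

For every $J\le T$, using $\eta\to0$ and $1/\omega=o(T)$,

$$F(x_1)-F(x_J)=\eta\sum_{t<J}m_t\frac{g_t+g_{t+1}}2\le\eta T\big(a^2+\gamma A^2+o(a^2)\big)=\Big(\frac58+o(1)\Big)\Delta.$$

Between the nodes and to the left of $x_T$, the function drops by at most a further $O(a^2)=o(1)$. So the gap is at most $\Delta$ for large $T$. Finally,

$$\mathcal E_T\ge\frac1T\sum_{t\le T}g_t^2=a^2+\frac{A^2}4+o(a^2)\ge\frac\Delta{32\gamma\eta T}.$$

This completes the proof of (8). ∎

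### C.3 Proof of Lemma B.3

Identify $\mathbb R^2$ with $\mathbb C$. Take the noise-free convex function $F(x)=\lambda|x|^2/2$, with $|g_1|^2=2\lambda\Delta$. For $\zeta\in\mathbb C$ with $|\zeta-1|\le k$, define

$$P_ty=y+(\zeta-1)\frac{m_t}{\overline{m_t}}\,\overline y,$$

and put $P_t=I$ if $m_t=0$. As a real linear map, $P_t$ is symmetric with eigenvalues $1\pm|\zeta-1|$, and $P_tm_t=\zeta m_t$.

The dynamics are therefore (15), without noise and with the complex parameter $p=\eta\lambda\zeta$. The characteristic equation is

$$(z-1)(z-\beta)+p\big((\alpha+\gamma\beta)z-\gamma\beta\big)=0.\tag{20}$$

We choose $p$ so that one root lies on the unit circle.

Define $\tilde\gamma$ and $\vartheta\in(0,\pi)$ by

$$\tilde\gamma=\frac{\alpha+2\gamma\beta}{1+\beta}=\gamma+\frac{\alpha(1-\gamma)}{1+\beta},\qquad\tan\frac\vartheta2=\frac\alpha{(1+\beta)\sqrt{\tilde\gamma}}.$$

Then $\vartheta=\alpha/\sqrt\gamma+O(\alpha^2)$. For $z_1=e^{i\vartheta}$,

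$$
\begin{aligned}
z_1-1&=2i\sin(\vartheta/2)\,e^{i\vartheta/2},\\
z_1-\beta&=\alpha\cos(\vartheta/2)\,e^{i\vartheta/2}\big(1+i/\sqrt{\tilde\gamma}\big),\\
(\alpha+\gamma\beta)z_1-\gamma\beta&=\alpha\cos(\vartheta/2)\,e^{i\vartheta/2}\big(1+i\sqrt{\tilde\gamma}\big).
\end{aligned}
$$

Thus $z_1$ solves (20) when $p=|p|e^{-i\psi}$, with

$$|p|=\frac{2\sin(\vartheta/2)}{\sqrt{\tilde\gamma}}=\frac\alpha\gamma(1+o(1))$$

and

$$\psi=2\arctan\sqrt{\tilde\gamma}-\frac\vartheta2=2\arctan\sqrt\gamma-\frac{\alpha\sqrt\gamma}{1+\gamma}+O(\alpha^2).$$

For large $T$, we have $0<\psi<2\arctan\sqrt\gamma<\pi/2$. Hence $\sin\psi<k_\gamma\le k$, even when $k=k_\gamma$. We may therefore take

$$\zeta=e^{-i\psi}\cos\psi,\qquad\lambda=\frac{|p|}{\eta\cos\psi}.$$

Indeed, $|\zeta-1|=\sin\psi$. Also $\cos\psi\to\frac{1-\gamma}{1+\gamma}>0$, so $\lambda=\Theta(\alpha/\eta)$ and eventually $\lambda\le1$.

The other root is $z_2=\beta(1-\gamma p)/z_1$. For large $T$, it satisfies

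$$|z_2|=1-\alpha(1+\cos\psi)+o(\alpha)\le1-\alpha.$$

Since $g_2=(1-\theta p)g_1$, the solution is

$$g_t=g_1\big(Az_1^{t-1}+(1-A)z_2^{t-1}\big),\qquad A=\frac{1-\theta p-z_2}{z_1-z_2}.$$

The denominator is nonzero and $O(\alpha)$. Because $\theta\to\gamma$, the numerator equals

$$(1-\gamma p)(1-\beta/z_1)+(\gamma-\theta)p=\alpha\big(1+i/\sqrt\gamma\big)+o(\alpha).$$

So $|A|$ is bounded below by a positive constant depending only on $\gamma$. Since $\alpha T\to\infty$, for large $T$ and every $t\ge T/2$,

$$\frac{|g_t|}{|g_1|}\ge|A|-(1+|A|)(1-\alpha)^{t-1}\ge\frac{|A|}2.$$

It follows that $\mathcal E_T\ge|A|^2\lambda\Delta/4\ge c'\alpha/\eta$. ∎
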